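# Policy Adaptation via Subtask Aggregation: The Minimax Regret of Few-Shot Imitation from Language Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frozen language-conditioned policy can be adapted to a new task by sampling $M$ plans of $K$ subtasks from a vision-language model (VLM) and testing them on $n$ demonstrations. The regret bound of Myers et al. for this approach pays $\sqrt{2\kappa}+1/K$, where $\kappa$ is the KL error of the VLM, however large $n$ and $M$ become. We determine the optimal bound. Our method, Policy Adaptation via Subtask Aggregation (PASA), replaces these terms and all sampling terms by a single term of order $\kappa/\min\{n,\log M\}$, and it needs the VLM to be accurate only one subtask at a time. A lower bound for all learners matches this rate up to a universal constant, and it also matches the asymptotic value $\kappa/\min\{2n,4\log M\}$. The main tool is an inequality between sampled and population soft minima, whose best constant we find exactly.

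## 1 Introduction

Language gives a robot a way to reuse old skills on new tasks. A robot that has never made tea may already know how to lift a kettle and tilt it over a cup. A VLM can suggest several sequences of such steps, and a few demonstrations can show which suggestions work. How much of the VLM's error can those demonstrations repair?

Myers et al. [1] introduced this approach as Policy Adaptation via Language Optimization (PALO). Their Theorem 3.7 bounds its regret on the target tasks by

$$
\varepsilon+\Delta+\sqrt{2\kappa}+\frac{\sqrt M+\sqrt{n\log(Mn)}}{n}+\frac1M+\frac1K+N^{-2/K}. \tag{1}
$$

Here $\varepsilon$ is the pre-training error, $\Delta$ is the shift in subtask frequencies, and $N$ is the number of sampled time partitions. (Their theorem prints the exponent of $2\kappa$ as $2$. Their proof and their Eq. (10) give $1/2$.) In (1), data never reduce the VLM term, and additional proposals eventually make the bound worse.

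In this work, we show that the best possible bound is

$$
\varepsilon+(1+o(1))\left(\frac{\Delta}{4}+\frac{\kappa}{\min\{2n,\,4\log M\}}\right).
$$

If the timing of the subtasks is also unknown, the additional cost is $(1+o(1))\log K/(2n)$. Outside the asymptotic regime, the same expressions are optimal up to universal constants.

Our contribution consists of a method that attains this bound, a matching lower bound, and a sharper analysis of PALO itself. The key insight is that a soft minimum over $M$ sampled proposals is, on average, as good as a soft minimum over the VLM's entire distribution taken at a higher temperature. Sampling therefore changes the coefficient of $\kappa$ and adds no other error.

## 2 Related Work

Our analysis connects adaptation through language with statistical aggregation and with selection from model samples.

**Adaptation through language.** Recent methods optimize the language input of a frozen robot policy with reinforcement learning [2, 3]. Aligning a given subtask sequence to demonstrations by dynamic programming appears in [4], and local convergence of EM for hierarchical imitation is proved in [5]. To our knowledge, (1) is the only previous regret bound for the problem studied here.

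**Aggregation.** The optimal rate for competing with $M$ fixed regressors is $(\log M)/n$ [6]; see [7] for recent progress. Progressive mixtures attain $\mathrm{KL}/n$ when they can integrate over the entire prior [8, 9]. Language models have also served as PAC-Bayes priors for prompts [10]. Our prediction rule is Vovk's [11], with the usual online-to-batch conversion [9]. What differs here is that the prior is available only through $M$ samples.

**Selection from samples.** Block and Polyanskiy [12] show that approximate rejection sampling has error roughly $\kappa/\log M$. Related coverage arguments underlie analyses of best-of-$M$ selection [13, 14]. The rates $\kappa/n$ and $\kappa/\log M$ are thus each familiar when the other resource is unlimited. Chaining [12] with [6] gives $\kappa/\log M+(\log M)/n$, which is never below $\sqrt{\kappa/n}$. Soft best-of-$M$ sampling is studied in [15], which also observes that selecting whole sequences can be exponentially costlier than selecting symbols.

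**Free energies.** The saturation of a sampled soft minimum is the freezing transition of the random energy model [16]; see [17] for bounds in the Gaussian case. We have not found Theorem 3 below, which is distribution-free and has the best constant for every $M$ and temperature, in this literature.

## 3 Policy Adaptation via Subtask Aggregation

### 3.1 Notation

The language $\mathcal L$ is countable, and actions lie in $[0,1]^d$. We write $|a|^2=\|a\|_2^2/d$, so squared errors are at most $1$. (The regret in [1] divides by $\sqrt d$, but its proof uses the bound $1$.) Throughout, $n\ge1$, $M\ge2$, and logarithms are natural.

A context $x=(s_0,\ell)$ consists of an initial state and an instruction. Given $x$, the expert generates a trajectory $(s_t,a_t)_{t=1}^H$ with $\mathbb E[a_t\mid x,s_{1:t}]=\pi^\star(s_t,\ell)$. The frozen policy maps a state and a subtask $z\in\mathcal L$ to an action $\tilde\pi(s,z)$.

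A plan is an element $c\in\mathcal L^K$. The set $\mathcal U$ consists of the partitions of $[H]$ into $K$ consecutive nonempty blocks, and $k_t(u)$ is the index of the block of $u$ containing $t$.

### 3.2 Problem Statement

Contexts come from a pre-training distribution $\rho_{\rm prior}$ or a target distribution $\rho_{\rm target}$. A learner receives $x\sim\rho_{\rm target}$, $n$ expert trajectories, and $M$ plans $c^{(1)},\dots,c^{(M)}$ from the VLM distribution $q(\cdot\mid x)$. These are all independent given $x$. It outputs a policy $\pi=(\pi_t)$, whose regret is

$$
R(\pi;\rho)=\mathbb E\,\frac1H\sum_{t=1}^H|\pi_t(s_t)-\pi^\star(s_t,\ell)|^2 .
$$

The expectation covers $x\sim\rho$, the learner's data, any randomness of the policy, and a fresh expert trajectory.

The reference policy $\hat\pi$ draws a plan $c\sim p(\cdot\mid x)$ from the true annotation distribution and an independent partition $u\sim\mu(\cdot\mid x)$. It then plays $\tilde\pi(s_t,c_{k_t(u)})$. We consider two models.

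- **Uniform timing:** $\mu=\mathrm{Unif}(\mathcal U)$, as in [1, Eqs. (5)–(6)].
- **Unknown timing:** $\mu(\cdot\mid x)$ is arbitrary and hidden from the learner.

Let $\mu_t$ be the law of $k_t(u)$, and let $p_k,q_k$ be the $k$-th marginals of $p,q$. For $t$ uniform on $[H]$, let $\bar p_{\rm prior}$ and $\bar p_{\rm target}$ be the laws of the active subtask $c_{k_t(u)}$. Define

$$
\varepsilon=R(\hat\pi;\rho_{\rm prior}),\qquad \Delta=D_{\rm TV}(\bar p_{\rm target},\bar p_{\rm prior}),
$$

$$
\kappa=\mathbb E_x D_{\rm KL}(p\|q),\qquad \kappa_{\rm loc}=\mathbb E_{x,t}\sum_k\mu_t(k)\,D_{\rm KL}(p_k\|q_k),
$$

with $x\sim\rho_{\rm target}$. By convexity, our $\Delta$ is at most the time-averaged distance used in [1]. By data processing, $\kappa_{\rm loc}\le\kappa$.

Let $r_{\rm prior}(z)$ and $r_{\rm target}(z)$ be the expected squared errors of $\hat\pi$ conditional on the active subtask being $z$. We assume the following throughout.

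**Assumption 1.** *If $z$ has positive probability under both $\bar p_{\rm prior}$ and $\bar p_{\rm target}$, then $r_{\rm target}(z)\le r_{\rm prior}(z)$.*

Assumption 1 says that a familiar skill keeps working in a new task. The proof in [1] uses it implicitly when passing from target to prior subtasks. Section 4.3 shows that it cannot simply be dropped.

### 3.3 Few-Shot Adaptation through Aggregation

At each time step, PASA treats every proposed subtask as a predictor of the expert's action. It adds a fallback predictor at the center of the action space, weights all predictors by their errors on the demonstrations, and blends their actions.

For actions $y_e\in[0,1]^d$ and a probability vector $(\alpha_e)$, the blend is defined coordinatewise by

$$
\mathrm{Blend}(\alpha,y)_h=\frac{1+g_h(0)-g_h(1)}2,\qquad g_h(a)=-\frac12\log\sum_e\alpha_e\exp\big(-2(y_{e,h}-a)^2\big).
$$

> **Algorithm 1 (PASA).**
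>
> **Require:** a fallback weight $w\in[0,1]$ and distributions $\nu_t$ on $[K]$.
>
> **Input:** plans $c^{(1)},\dots,c^{(M)}$ and demonstrations $(s_t^j,a_t^j)_{t\le H}$ for $j\le n$.
>
> For each $t\in[H]$:
>
> 1. Set $f_\circ\equiv(\frac12,\dots,\frac12)$ and $f_{(i,k)}=\tilde\pi(\cdot,c_k^{(i)})$.
> 2. Set $W_0(\circ)=w$ and $W_0(i,k)=\nu_t(k)/M$.
> 3. For $j=1,\dots,n$, set $W_j(e)=W_{j-1}(e)\exp(-2|f_e(s_t^j)-a_t^j|^2)$.
> 4. Let $\hat f_j(s)$ be the blend of the actions $f_e(s)$ with weights proportional to $W_j$.
> 5. Output $\pi_t=\frac1{n+1}\sum_{j=0}^n\hat f_j$.

Write $\chi=\mathbb E_{x,t}D_{\rm KL}(\mu_t\|\nu_t)$. Under uniform timing we take $\nu_t=\mu_t$, so $\chi=0$. Under unknown timing we take $\nu_t$ uniform on $[K]$, so $\chi\le\log K$.

### 3.4 Analysis of PASA

For $\beta>0$, define $\Lambda=\Lambda(\beta,M)>0$ by

$$
\frac{e^\Lambda-1}{\Lambda}=\frac M\beta\log\Big(1+\frac{e^\beta-1}{M}\Big). \tag{2}
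$$

For $\beta=\infty$, the right side is read as $M$. Appendix B shows that $\Lambda$ increases in both arguments and that, for $\beta\ge\log2$,

$$
\Lambda(\beta,M)\ge\max\{m-\log2,\ 0.41\,m\},\qquad m=\min\{\beta,\log M\}. \tag{3}
$$

**Theorem 1.** *Let $\beta=2(n+1)$ and $b=\min\{1,\frac14+\frac1\beta\log\frac1w\}$. Then*

$$
R(\pi_{\rm PASA};\rho_{\rm target})\le\varepsilon+b\,\Delta+\frac{b\,\kappa_{\rm loc}}{\Lambda(\beta b,M)}+\frac{\chi+\log(1+w)}{\beta}.
$$

*In particular, under uniform timing and with $w=0$,*

$$
R(\pi_{\rm PASA};\rho_{\rm target})\le\varepsilon+\Delta+\frac{\kappa_{\rm loc}}{\Lambda(2n+2,M)}. \tag{4}
$$

Appendix A gives the proof. Since $\Lambda(4,2)>0.9$, the bound (4) is strictly smaller than (1) whenever (1) is at most $1$. Its last term decreases in both $n$ and $M$ and vanishes as they grow together.

To state optimality, fix $\Delta_0\in[0,1]$ and $\kappa_0\ge0$, and define the minimax excess regret

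$$
\mathcal E=\inf_{\text{learners}}\ \sup_{\text{instances with }\Delta\le\Delta_0,\ \kappa\le\kappa_0}\big(R(\pi;\rho_{\rm target})-\varepsilon\big).
$$

The learner may output any policy. It may know the dynamics, all of $\tilde\pi$, and everything about the pre-training tasks. Put

$$
B=\underbrace{\frac{\Delta_0}{4}}_{\text{unseen skills}}+\underbrace{\frac{\kappa_0}{\min\{2n,\,4\log M\}}}_{\text{VLM error}}+\underbrace{\frac{\log K}{2n}}_{\text{timing}},
$$

where the last term is omitted under uniform timing.

**Theorem 2.** *Under uniform timing, and under unknown timing with $H\ge4K$,*

$$
\tfrac1{156}\min\{1,B\}\le\mathcal E\le10\min\{1,B\}.
$$

*Moreover, $\mathcal E/B\to1$ along any sequence with $n,M\to\infty$, $B\to0$ and $n^2B\to\infty$, provided under unknown timing that also $K\to\infty$ and $H/K\to\infty$. PASA attains this limit with $w=1/n$. The lower bounds hold for deterministic Markov experts.*

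Appendix C gives the proof. In the worst case, $n$ demonstrations can make use of about $e^{n/2}$ proposals. Below that number the proposals are the bottleneck, and above it the demonstrations are.

Both upper bounds rest on the following inequality, proved in Appendix B.

**Theorem 3.** *Let $\beta\in(0,\infty]$ and $\lambda>0$. The inequality*

$$
\mathbb E\left[-\frac1\beta\log\frac1M\sum_{i=1}^M e^{-\beta L_i}\right]\le-\frac1\lambda\log\mathbb E\,e^{-\lambda L_1}
$$

*holds for all i.i.d. $L_1,\dots,L_M\in[0,1]$ if and only if $\lambda\le\Lambda(\beta,M)$. For $\beta=\infty$, the left side is $\mathbb E\min_iL_i$.*

### 3.5 Consequences for PALO

PALO samples $N$ uniform partitions for each plan. It scores a plan by averaging, over the demonstrations, the error under the best sampled partition, and it selects the plan $\hat c$ with the lowest score. The proof in [1] identifies $a_t$ with $\pi^\star(s_t,\ell)$ and works with the *aligned regret*

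$$
\widetilde R=\mathbb E\min_{u\in\mathcal U}\frac1H\sum_t|\tilde\pi(s_t,\hat c_{k_t(u)})-a_t|^2,
$$

in which the partition is chosen in hindsight. For this quantity, Theorem 3 improves (1) with no change to the algorithm.

**Proposition 4.** *Suppose $a_t=\pi^\star(s_t,\ell)$. Under uniform timing, for every $N\ge1$, PALO satisfies*

$$
\widetilde R\le\varepsilon+\Delta+\frac{\kappa}{\Lambda(\infty,M)}+\sqrt{\frac{\log M}{2n}},
$$

*where $\Lambda(\infty,M)\ge\max\{1,\log M\}$. If PALO minimizes over all of $\mathcal U$, the same bound holds even when the reference partition depends on the plan and on the whole trajectory.*

Appendix D gives the proof.

### 3.6 System Details

PASA samples no partitions and needs no knowledge of $\varepsilon$, $\Delta$ or $\kappa$. Adaptation takes $nHMK$ evaluations of $\tilde\pi$, and each deployed step takes $MK$. Under uniform timing, $\nu_t(k)=\binom{t-1}{k-1}\binom{H-t}{K-k}\big/\binom{H-1}{K-1}$.

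## 4 Comparisons

This section evaluates the bounds and works through examples, all under uniform timing.

### 4.1 Baselines

The experiments in [1] use $n=5$ and $M=15$. At these values the bounds are as follows.

| Guarantee | Excess over $\varepsilon$ |
|---|---|
| Bound (1) | more than $\Delta+\sqrt{2\kappa}+1.7$ |
| Proposition 4 (aligned regret) | at most $\Delta+0.25\,\kappa+0.53$ |
| Theorem 1, $w=0$ | at most $\Delta+0.27\,\kappa_{\rm loc}$ |
| Theorem 1, $w=1/5$ | at most $0.39\,\Delta+0.13\,\kappa_{\rm loc}+0.016$ |

### 4.2 Selecting Whole Plans

Take one state, expert action $0$, and $\rho_{\rm prior}=\rho_{\rm target}$. A good subtask plays $0$ and a bad one plays $1$. The true plan is all good, while the VLM makes each subtask good independently with probability $1/2$. Then $\kappa=K\log2$ and $\kappa_{\rm loc}=\log2$.

Each block of a uniform partition has mean length $H/K$, so the regret of a plan is its fraction of bad subtasks. By Hoeffding's maximal inequality, executing any one of the $M$ proposals with a uniform partition has expected regret at least $\frac12-\sqrt{\log M/(2K)}$. Reaching regret $1/4$ therefore requires $M\ge e^{K/8}$. By (4), PASA has regret below $0.19$ with $n=5$ and $M=15$, for every $K$.

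### 4.3 Failure Cases

**Aligned and deployed regret differ.** Algorithm 1 of [1] executes $\hat c$ with a fresh uniform partition, and (1) can fail for that policy.

Again take one state, expert action $0$ and $\rho_{\rm prior}=\rho_{\rm target}$. Set $K=10$, $H=M=100$ and $p=q$. With probability $0.9$, every subtask of the plan plays $\sqrt{0.1}$. Otherwise, the first subtask plays $0$ and the rest play $1$.

The first plan has error $0.1$ under every partition. The second has aligned error $0.09$ but deployed regret $0.9$. As $N\to\infty$, PALO selects the second plan whenever it is proposed, so its deployed regret exceeds $0.89$. Yet $\varepsilon=0.18$, and (1) tends to $0.29$ as $n,N\to\infty$. Theorem 1 concerns the deployed policy and gives $0.18$ here.

**Subtask frequencies alone do not control transfer.** In the Unseen family of Appendix C, let the pre-training task use the same subtask, with an expert who plays $1/2$. Then $\varepsilon=\Delta=\kappa=0$, but Assumption 1 fails, and every learner has worst-case regret at least $1/4$.

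## 5 Discussion

We determined how much a few demonstrations can correct a VLM's task decompositions. The optimal excess regret is linear in the VLM's KL error, with a coefficient set by the scarcer of two resources, $2n$ and $4\log M$.

**Limitations and Future Work.** Like (1), our bounds concern expected action error on expert trajectories, not closed-loop success. We ran no robot experiments. PASA blends subtasks, so it costs more to deploy than a single plan and is less interpretable. Theorem 1 takes the reference timing to be independent of the trajectory given the context. Remark A.3 covers finite classes of state-dependent switching rules, and the optimal rates for richer classes remain open.

## A Proof of Theorem 1

We use three standard facts about the soft minimum $-\frac1\beta\log\mathbb E_Pe^{-\beta L}$. It is concave in $L$. It commutes with adding a constant to $L$. Finally, for every distribution $P'$, it satisfies the Gibbs inequality

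$$
-\tfrac1\beta\log\mathbb E_Pe^{-\beta L}\le\mathbb E_{P'}L+\tfrac1\beta D_{\rm KL}(P'\|P). \tag{5}
$$

*Proof.* We first bound the regret by a soft minimum over the proposals. We then pass to the VLM distribution, and finally to the pre-training tasks.

Fix $x$ and $t$. For a predictor $f$, let $L(f)=\mathbb E[|f(s_t)-\pi^\star(s_t,\ell)|^2\mid x]$. For a subtask $z$, write $L(z)=L(\tilde\pi(\cdot,z))$ and $\bar L(z)=\min\{L(z),b\}$.

**Lemma A.1** (Vovk [11], applied coordinatewise). *The blend lies in $[0,1]^d$, and for every $a\in[0,1]^d$,*

$$
|\mathrm{Blend}(\alpha,y)-a|^2\le-\tfrac12\log\sum_e\alpha_e\exp(-2|y_e-a|^2).
$$

Condition on the proposals, and extend the weight recursion by an independent demonstration numbered $n+1$. Let $Z_j=\sum_eW_j(e)$, so that $Z_0=1+w$. Lemma A.1 and telescoping give

$$
\sum_{j=0}^n|\hat f_j(s_t^{j+1})-a_t^{j+1}|^2\le-\frac12\log\frac{Z_{n+1}}{Z_0}.
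$$

For fixed $f$, we have $\mathbb E|f(s_t)-a_t|^2=L(f)+\sigma^2$, where the action noise $\sigma^2$ does not depend on $f$. Since $\hat f_j$ is independent of demonstration $j+1$, the left side has expectation $\sum_j(\mathbb EL(\hat f_j)+\sigma^2)$. By concavity, the right side has expectation at most

$$
(n+1)\sigma^2-\frac12\log\sum_e\frac{W_0(e)}{1+w}\exp(-\beta L(f_e)).
$$

Cancel the noise, divide by $n+1$, and use the convexity of $L$ to obtain

$$
\mathbb EL(\pi_t)\le\frac{\log(1+w)}\beta-\frac1\beta\log\sum_eW_0(e)\exp(-\beta L(f_e)). \tag{6}
$$

The fallback has $L(f_\circ)\le1/4$. Also $we^{-\beta/4}+e^{-\beta L(z)}\ge e^{-\beta\bar L(z)}$. Indeed, if $b<1$ the first term equals $e^{-\beta b}$, and if $b=1$ then $\bar L=L$. The weights $W_0(i,k)$ sum to $1$, so

$$
\sum_eW_0(e)\exp(-\beta L(f_e))\ge\sum_k\nu_t(k)e^{-\beta\Phi_k},\qquad \Phi_k=-\frac1\beta\log\frac1M\sum_ie^{-\beta\bar L(c_k^{(i)})}.
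$$

By (5), the right side of (6) is therefore at most

$$
\sum_k\mu_t(k)\Phi_k+\frac{D_{\rm KL}(\mu_t\|\nu_t)+\log(1+w)}\beta .
$$

Now average over the proposals. For each $k$, the variables $\bar L(c_k^{(i)})/b$ are i.i.d. in $[0,1]$. Apply Theorem 3 at inverse temperature $\beta b$, followed by (5). With $\lambda=\Lambda(\beta b,M)/b$, this gives

$$
\mathbb E\Phi_k\le-\frac1\lambda\log\mathbb E_{q_k}e^{-\lambda\bar L}\le\mathbb E_{p_k}\bar L+\frac{D_{\rm KL}(p_k\|q_k)}\lambda .
$$

Averaging over $x$ and $t$ yields

$$
R(\pi_{\rm PASA};\rho_{\rm target})\le\mathbb E\,\bar L(c_{k_t(u)})+\frac{\kappa_{\rm loc}}\lambda+\frac{\chi+\log(1+w)}\beta, \tag{7}
$$

where $(c,u)$ is drawn by the reference policy.

Given $x$, the pair $(c,u)$ is independent of the trajectory. Hence the conditional mean of $L(c_{k_t(u)})$ given $c_{k_t(u)}=z$ is $r_{\rm target}(z)$. By Jensen's inequality, the first term of (7) is at most the left side of the following lemma.

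**Lemma A.2.** *For $b\in[0,1]$, $\ \sum_z\bar p_{\rm target}(z)\min\{r_{\rm target}(z),b\}\le\varepsilon+b\Delta$.*

Substituting this into (7) proves the theorem. ∎

*Proof of Lemma A.1.* First let $d=1$, and write $\gamma$ for the blend. Since $g$ takes values in $[0,1]$ on $[0,1]$, we have $\gamma\in[0,1]$. By the definition of $\gamma$, the function $g(a)-(\gamma-a)^2$ takes a common value $\zeta$ at $a=0$ and $a=1$.

For $Y\sim\mathrm{Bernoulli}(\gamma)$ and any $y$, Hoeffding's lemma gives

$$
\mathbb E\,e^{2(\gamma-Y)^2-2(y-Y)^2}=e^{-2(y-\gamma)^2}\,\mathbb E\,e^{4(y-\gamma)(Y-\gamma)}\le1.
$$

Averaging over $y=y_e$ with weights $\alpha_e$ gives $e^{-2\zeta}\le1$, so $\zeta\ge0$.

The function $g(a)-a^2=-\frac12\log\sum_e\alpha_e\exp(-2y_e^2+4y_ea)$ is concave. Thus $g(a)-(\gamma-a)^2$ is concave, and it is nonnegative on all of $[0,1]$. For general $d$, average over the coordinates and use the concavity of the soft minimum. ∎

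*Proof of Lemma A.2.* Write

$$
\bar p_{\rm target}=\min\{\bar p_{\rm target},\bar p_{\rm prior}\}+(\bar p_{\rm target}-\bar p_{\rm prior})_+.
$$

By Assumption 1, the first part contributes at most $\sum_z\bar p_{\rm prior}(z)r_{\rm prior}(z)=\varepsilon$. The second part has mass $\Delta$ and contributes at most $b\Delta$. ∎

**Remark A.3** (State-dependent switching). Suppose the reference draws, in place of $u$, a rule from a known finite class $\mathcal G$ that computes $k_t$ from $s_{1:t}$. Run PASA with $w=0$ and one equally weighted predictor for each pair of a proposal and a rule. For each fixed rule, the $M$ losses are again i.i.d. The same proof, with whole plans in place of marginals, gives the bound $\varepsilon+\Delta+\kappa/\Lambda(\beta,M)+(\log|\mathcal G|)/\beta$.

## B Proof of Theorem 3

For finite $\beta$, let

$$
h(y)=-\log\big(\tfrac1M+(1-\tfrac1M)e^{-\beta y}\big).
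$$

This function is concave, vanishes at $0$, and is positive for $y>0$. Direct integration gives

$$
\int_0^ae^{h(y)}dy=\frac M\beta\log\Big(1+\frac{e^{\beta a}-1}M\Big). \tag{8}
$$

Thus (2) says that $\int_0^1e^{\Lambda y}dy=\int_0^1e^{h(y)}dy$. This equation has a unique positive solution. The solution increases in $\beta$ and $M$ because $h(y)$ does.

*Proof of Theorem 3.* Put $X_i=1-L_i$, with law $P$. For finite $\beta$, the inequality becomes

$$
Q(P):=\mathbb E\,\frac1\beta\log\frac1M\sum_ie^{\beta X_i}\ \ge\ \frac1\lambda\log\mathbb Ee^{\lambda X_1}. \tag{9}
$$

For necessity, take $P=\mathrm{Bernoulli}(v)$. Both sides vanish at $v=0$. Their derivatives there are, respectively, the right side of (2) and $(e^\lambda-1)/\lambda$. Hence $\lambda\le\Lambda$. The same argument applies when $\beta=\infty$.

For sufficiency, let $\lambda\le\Lambda(\beta,M)$ with $\beta$ finite. We reduce to the following case.

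**Lemma B.1.** *Inequality (9) holds when $P$ has at most two atoms.*

For $Z\ge1$, we have $\log Z=\int_0^\infty(e^{-s}-e^{-sZ})\,ds/s$, with a nonnegative integrand. By Tonelli's theorem and independence,

$$
Q(P)=\frac1\beta\int_0^\infty\left[e^{-s}-\Big(\int \exp(-se^{\beta y}/M)\,dP(y)\Big)^M\right]\frac{ds}s .
$$

The inner integral is nonnegative and linear in $P$, so $Q$ is concave in $P$.

Suppose $P$ has finite support. The laws on that support with the same value of $\mathbb Ee^{\lambda X_1}$ form a polytope defined by nonnegativity and two linear equations. Its vertices have at most two atoms. The right side of (9) is constant on this polytope, so concavity and Lemma B.1 give (9) for $P$.

For general $P$, round each $X_i$ to a grid of mesh $\eta$. Each side of (9) changes by at most $\eta$, and we let $\eta\to0$.

Finally, $\mathbb E\max_iX_i\ge Q(P)$ for every finite $\beta$, and $\Lambda(\beta,M)\uparrow\Lambda(\infty,M)$. Continuity in $\lambda$ gives the case $\beta=\infty$. ∎

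*Proof of Lemma B.1.* A point mass gives equality. Both sides of (9) commute with translations, so assume that $X_1=a\in(0,1]$ with probability $v$, and $X_1=0$ otherwise. Set

$$
r=\frac M{e^{\beta a}-1},\qquad D=e^{\lambda a}-1,\qquad B_j(v)=\binom Mjv^j(1-v)^{M-j}.
$$

The two sides of (9) are

$$
F(v)=\frac1\beta\sum_{j=0}^MB_j(v)\log(1+j/r),\qquad G(v)=\frac1\lambda\log(1+Dv).
$$

They agree at $v=0$ and at $v=1$. It therefore suffices to show that $F'-G'$ changes sign at most once, and only from positive to negative.

Let

$$
\delta_j=\frac1\beta\log\frac{r+j+1}{r+j}=\frac1\beta\int_r^{r+1}\frac{ds}{j+s}.
$$

Differentiating $F$ gives $(1-v)F'=\sum_j(M-j)\delta_jB_j$ and $vF'=\sum_{j\ge1}j\delta_{j-1}B_j$. Since $1+Dv=(1-v)+(1+D)v$,

$$
(1+Dv)(F'-G')=\sum_{j=0}^ME_jB_j(v),\qquad E_j=(M-j)\delta_j+(1+D)j\delta_{j-1}-\frac D\lambda, \tag{10}
$$

where the middle term of $E_0$ is zero.

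*The first coefficient is nonnegative.* By (8),

$$
E_0=\int_0^a(e^{h(y)}-e^{\lambda y})\,dy.
$$

The function $h(y)-\lambda y$ is concave and vanishes at $0$, so once negative it stays negative. As a function of $a$, the integral is therefore first nondecreasing and then nonincreasing. It is zero at $a=0$, and it is nonnegative at $a=1$ because $\lambda\le\Lambda$. Hence $E_0\ge0$.

*The coefficients change sign at most once.* Use the identity $\frac{M-j}{j+s}-\frac Ms=-\frac{j(M+s)}{s(j+s)}$. For $j\ge1$ it gives

$$
\frac{j+r}{j}E_j=\Big(1+\frac rj\Big)E_0+\frac{1+D}\beta\int_{r-1}^r\frac{j+r}{j+s}\,ds-\frac1\beta\int_r^{r+1}\frac{M+s}s\cdot\frac{j+r}{j+s}\,ds .
$$

All denominators are positive. The ratio $\frac{j+r}{j+s}=1+\frac{r-s}{j+s}$ is nonincreasing in $j$ for $s\le r$ and nondecreasing in $j$ for $s\ge r$. So each of the three terms, taken with its sign, is nonincreasing in $j$. Consequently there is $j_0\ge0$ such that $E_j\ge0$ for $j\le j_0$ and $E_j<0$ for $j>j_0$.

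Put $y=v/(1-v)$. The sum in (10) has the sign of $\sum_jE_j\binom Mjy^{j-j_0}$. Every term of this last sum is nonincreasing in $y$, which gives the required sign pattern. ∎

*Proof of (3).* Concavity gives $h(y)\ge yh(1)$ on $[0,1]$. Therefore

$$
\Lambda\ge h(1)=-\log\big(1-(1-\tfrac1M)(1-e^{-\beta})\big)\ge m-\log(2-e^{-m}).
$$

The last expression is at least $m-\log2$. It is also convex in $m$ and vanishes at $0$, so its ratio to $m$ is nondecreasing. At $m=\log2$, that ratio is $\log(4/3)/\log2>0.41$. ∎

## C Proof of Theorem 2

*Proof.* Write $T=\min\{2n,4\log M\}$.

**Upper bounds.** With $w=0$, (3) gives $\Lambda(2n+2,M)\ge T/10$. Theorem 1 then gives $\mathcal E\le10B$, and trivially $\mathcal E\le1$.

With $w=1/n$ and $n,M\to\infty$, we have $b\to1/4$. By (3), $\Lambda(\beta b,M)/b\ge(1-o(1))T$. Also $\log(1+w)/\beta\le1/(2n^2)=o(B)$. Hence $\mathcal E\le(1+o(1))B$.

**The environment.** For the lower bounds we take $d=1$. Repeating the action in every coordinate handles general $d$.

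Let $J$ be an integer, which will tend to infinity with all other parameters fixed. From a fixed $s_0$, each episode draws $(\xi,v)$ uniformly from $\{\pm1\}^J\times[0,1)$. Its states are $s_t=(t,\xi,v)$, regardless of the actions. The coordinates of $\xi$ are numbered from $0$.

A *family* of tasks has a size $m\le J$, a signal $\theta\in[0,1]$, and a window $I\subseteq[H]$. An instruction names the family, a uniform number $i\in\mathbb Z_m$, and whether the task is a pre-training or a target task.

The target tasks of a family share a secret shift $\varsigma\in\mathbb Z_m$ and a secret function $\omega:\{\pm1\}^J\to[0,1)$. Pre-training tasks use $\varsigma=0$ and $\omega=0$. The hidden index of a task is $j=i+\varsigma \bmod m$. The expert plays $1/2$ outside $I$, and inside $I$ it plays

$$
Y=\mathbf 1\Big\{(v+\omega(\xi))\bmod1<\tfrac12(1+\theta\xi_j)\Big\}.
$$

Each family has its own subtasks $z_0,\dots,z_{m-1}$. Subtask $z_h$ plays $\frac12(1+\theta\xi_h)$ inside $I$ and $1/2$ outside. For every $\omega$, the error of $z_j$ inside $I$ is exactly $(1-\theta^2)/4$. A shared subtask *idle* always plays $1/2$.

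Write $\langle z\rangle$ for the point mass on the plan $(z,\dots,z)$. We use five families. The window is $[H]$ and the timing is uniform unless stated otherwise.

| Family | Parameters | $p$ | $q$ | KL |
|---|---|---|---|---|
| Idle | $I=\emptyset$ | $\langle\text{idle}\rangle$ | $p$ | $0$ |
| Unseen | $m=1$, $\theta=0$ | $\langle z_0\rangle$ | $p$ | $0$ |
| Rare | $m=J$, $\theta=1$ | $\langle z_j\rangle$ | $\gamma p+(1-\gamma)\langle\text{idle}\rangle$ | $\log(1/\gamma)$ |
| Ambiguous | any $m,\theta$ | $\langle z_j\rangle$ | $\frac1m\sum_h\langle z_h\rangle$ | $\log m$ |
| Timing | $m=K$, $I=\{K,\dots,H-K+1\}$ | the plan $(z_0,\dots,z_{K-1})$ | $p$ | $0$ |

The Timing family is used only under unknown timing. Its partition gives $z_j$ a block of length $H-K+1$ and gives every other subtask one step. The long block always contains $I$.

The target distribution is a mixture of these families. The pre-training distribution is the same mixture, with Unseen replaced by Idle. Since $j$ is uniform in both, Assumption 1 holds with equality for every choice of secrets. Moreover, $\Delta$ is the weight of Unseen, $\kappa$ is the weighted average of the last column, and $\varepsilon$ does not depend on the secrets.

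**Randomizing the secrets.** Draw all shifts and all values of $\omega$ independently and uniformly. The worst-case regret is at least the average over these draws. The learner's side information does not depend on the secrets, and $j$ is now uniform given the context.

Except with probability at most $n^22^{-J}$, the $n$ demonstrations and the test episode have distinct vectors $\xi$. In that case their values $(v+\omega(\xi))\bmod1$ are independent uniforms, independent of $j$ and of all the states.

So, at a cost that vanishes as $J\to\infty$, we may use the following model. Each episode carries one label $Y$, and given $j$ and the states these labels are independent $\mathrm{Bernoulli}(\frac12(1+\theta\xi_j))$ variables.

Suppose the proposals carry no information about $j$. Let $\Gamma(m)$ be the largest amount, over $\theta\in[0,1]$, by which the Bayes error for predicting the test label exceeds $(1-\theta^2)/4$.

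**Lemma C.1.**

*(a) For all $m$, $\ \Gamma(m)\ge\frac1{26}\min\{1,\frac{\log m}{2n}\}$.*

*(b) If $m\to\infty$ and $\log m=o(n)$, then $\Gamma(m)\ge(1-o(1))\frac{\log m}{2n}$.*

*(c) For $\theta=1$ and fixed $n$, the Bayes error tends to $1/4$ as $m\to\infty$.*

Choose the maximizing $\theta$ in Ambiguous and Timing, and let $J\to\infty$. Per unit of mixture weight, each family contributes at least the following to $R-\varepsilon$.

- **Idle** contributes $0$.
- **Unseen** contributes $1/4$. Its test label is a fair coin, and its pre-training counterpart has zero error.
- **Rare** contributes $(1-M\gamma)/4$. With probability at least $1-M\gamma$, independently of $j$, all proposals are idle and part (c) applies. The reference error is zero.
- **Ambiguous** contributes $\Gamma(m)$.
- **Timing** contributes $(1-2K/H)\Gamma(K)$.

**The finite-sample lower bound.** Mix one family at a time with Idle.

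Unseen with weight $\Delta_0$ gives $\Delta_0/4$. Timing with weight $1$ gives $\frac1{52}\min\{1,\frac{\log K}{2n}\}$.

If $T=4\log M$, use Rare with $\gamma=1/(2M)$. Its KL is at most $T/2$ and its contribution is $1/8$. If $T=2n$, use Ambiguous with $m=\lceil e^{2n}\rceil$. Its KL is at most $3T/2$ and its contribution is at least $1/26$. In either case, the weight $\min\{1,\kappa_0/\mathrm{KL}\}$ gives at least $\frac1{39}\min\{1,\kappa_0/T\}$.

One of the terms of $B$ is at least $B/3$, so $\mathcal E\ge\frac1{156}\min\{1,B\}$.

**The leading constant.** If $T=4\log M$, use Rare with $\gamma=1/(M\log M)$. If $T=2n$, use Ambiguous with $m=\lceil\exp\sqrt{n(1+\kappa_0)}\,\rceil$. In the second case $B\to0$ implies $\kappa_0=o(n)$, so part (b) applies.

In both cases, the contribution of the chosen family is at least $(1-o(1))\,\mathrm{KL}/T$, and $\kappa_0/\mathrm{KL}\to0$. Give this family weight $\kappa_0/\mathrm{KL}$, and give Unseen weight $\Delta_0\to0$. Give the remaining weight $1-o(1)$ to Idle under uniform timing, and to Timing under unknown timing. In the latter case $B\to0$ implies $\log K=o(n)$, so part (b) applies again.

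Adding the contributions gives $\mathcal E\ge(1-o(1))B$. ∎

*Proof of Lemma C.1.* Let $\mathbb E_0$ denote expectation when the labels are independent fair coins. Relative to that law, the likelihood of index $h$ is

$$
V_h=\prod_{l=1}^n\big(1+\theta\,\xi_h^{(l)}(2Y^{(l)}-1)\big).
$$

The posterior is $\alpha_h=V_h/\sum_{h'}V_{h'}$, and the Bayes prediction is $\frac12+\frac\theta2\sum_h\alpha_h\xi_h$. The test signs are independent and unbiased, so the Bayes error equals $\frac14-\frac{\theta^2}4\mathbb E\sum_h\alpha_h^2$. Its excess over $(1-\theta^2)/4$ is therefore at least $\frac{\theta^2}4(1-P)$, where $P=\mathbb E\max_h\alpha_h$.

We bound $P$ as in Arimoto's strong converse [18]. The data have density $\frac1m\sum_hV_h$. For any $a>1$, the bound $\max_hV_h\le(\sum_hV_h^a)^{1/a}$ and Jensen's inequality give

$$
P=\frac1m\mathbb E_0\max_hV_h\le m^{1/a-1}\phi_a^{\,n/a},\qquad\phi_a=\frac{(1+\theta)^a+(1-\theta)^a}2 .
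$$

For $a=2$ this reads $P\le\sqrt{(1+\theta^2)^n/m}$, which proves (c).

For (a), we may assume $m\ge2$. Take $\theta^2=\min\{1,\frac{\log m}{2n}\}$. Then $P\le m^{-1/4}\le2^{-1/4}$, and $(1-2^{-1/4})/4>1/26$.

For (b), fix $a>1$ and take $\theta^2=2\log m/(a^2n)$, which tends to $0$. Then $\log\phi_a=(1+o(1))\,a(a-1)\theta^2/2$, so

$$
\log P\le-\big((1-1/a)^2-o(1)\big)\log m\to-\infty .
$$

Thus $\Gamma(m)\ge(1-o(1))\frac{\log m}{2a^2n}$. Letting $a\downarrow1$ proves (b). ∎

## D Proof of Proposition 4

*Proof.* Condition on $x$ and on the proposals. For proposal $i$, let $S_i$ be its PALO score, let $A_i$ be its expected aligned error, and let $\hat A_i$ be its average aligned error on the demonstrations. Let $L(c)$ be the expected error of plan $c$ under the reference timing.

We have $\hat A_i\le S_i$, because the aligned error minimizes over all partitions. We also have $\mathbb ES_i\le L(c^{(i)})$. Under uniform timing, this follows by comparing with the first sampled partition. With exact minimization, it follows by comparing with the reference partition on each trajectory.

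The selected index $\hat\imath$ therefore satisfies

$$
\mathbb EA_{\hat\imath}\le\mathbb E\min_iS_i+\mathbb E\max_i(A_i-\hat A_i)\le\min_iL(c^{(i)})+\sqrt{\frac{\log M}{2n}},
$$

where the last step uses Hoeffding's maximal inequality.

Theorem 3 with $\beta=\infty$, followed by (5), gives

$$
\mathbb E\min_iL(c^{(i)})\le\mathbb E_pL+\frac{D_{\rm KL}(p\|q)}{\Lambda(\infty,M)}.
$$

Average over $x$. The first term becomes the target regret of the reference, which is at most $\varepsilon+\Delta$ by Lemma A.2 with $b=1$.

Finally, $\Lambda(\infty,M)\ge\log M$ because $(e^\lambda-1)/\lambda\le e^\lambda$, and $\Lambda(\infty,M)\ge1$ because $e-1<2\le M$. ∎
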